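\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition-notation}[theorem]{Definition-Notation}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ME}{\mathit{ME}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{On the formula for marginal Shapley values of oblivious trees}
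\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ensembles of oblivious decision trees, such as CatBoost models, can be explained without a background dataset. Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan expressed their marginal Shapley and Banzhaf values through leaf scores and leaf probabilities, and bounded the cost of evaluating the expression. We give a short proof of this theorem, including all of its complexity bounds. Earlier derivations break a tree into leaves and compute the total weight of the coalitions that lead to each leaf. We observe that this is unnecessary. Once a reference leaf is fixed, the formula is, term for term, the definition of the game value on the features that separate this leaf from the leaf of the explicand. The same observation gives the extension to Owen values, and the accompanying error estimate with a smaller constant.
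\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and summary of results}
A common way to explain a prediction $f(\bx)$ is to treat the features $\bX=(X_1,\dots,X_n)$ as the players of the \textit{marginal game}
\begin{equation}\label{game}
v^\ME(S)(\bx):=\mathbb{E}[f(\bx_S,\bX_{-S})]\qquad (S\subseteq N:=\{1,\dots,n\}),
\end{equation}
and to compute its Shapley value \cite{Shapley} or its Banzhaf value \cite{Banzhaf}. Paper \cite{FMKR} shows that for a decision tree these attributions are constant on the cells of a grid \cite[Theorem 3.2]{FMKR}. Its central result \cite[Theorem 3.6]{FMKR} identifies the constants for \textit{oblivious} trees. For a tree with $k$ distinct features and an explicand in the leaf $\ba$, the answer is a sum over nested sets of features $Z\subseteq W$ and over pairs of leaves $(\bb,\bu)$. Each term is the score of $\bb$ times the probability of $\bu$ times a weight such as
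\begin{equation}\label{sample weight}
\frac{(|Z|-1)!\,(k-|W|)!}{(k+|Z|-|W|)!}.
\end{equation}
In \cite{FMKR} this weight is obtained by adding up many Shapley coefficients with a binomial identity. The shortest alternative known to us comes from work on interventional TreeSHAP \cite{LP,ZBK,NW}, where the weight is computed as the Shapley value of a game attached to the single leaf $\bb$.

Our proof rests on one observation: \textit{the number $k+|Z|-|W|$ does not depend on $\bb$.} It is the size of the set $\Delta$ of features on which $\ba$ and $\bu$ differ, and \eqref{sample weight} is an ordinary Shapley coefficient for the player set $\Delta$. It therefore suffices to condition on the leaf $\bu$ containing $\bX$, ignore the features outside $\Delta$, and write down the definition of the Shapley value. Distinct subsets of $\Delta$ lead to distinct leaves, so there are no like terms to collect. Table \ref{comparison} compares the three arguments.

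\begin{table}[ht]
\small
\begin{tabular}{|l|c|c|c|}
\hline
Step & Original \cite{FMKR} & Leaf by leaf \cite{LP,NW} & This paper\\
\hline\hline
Expand the tree into leaf indicators & yes & yes & no\\
\hline
Describe the game of each leaf & yes & yes & no\\
\hline
Compute a weight for each leaf & binomial identity & value of an indicator game & no\\
\hline
Discard null players & per tree & per leaf and reference & per reference\\
\hline
\end{tabular}
\medskip
\caption{The steps in three derivations of the formula. To reach the full statement of \cite[Theorem 3.6]{FMKR}, each must be followed by indexing the terms by $Z,W$ and counting them.}
\label{comparison}
\end{table}

We prove the following, assuming no result of \cite{FMKR} or of the TreeSHAP literature.
\begin{itemize}
\item[$\blacktriangleright$] The explicit formula, for the Shapley and Banzhaf values together and with every complexity bound (Theorem \ref{oblivious theorem}). Features and thresholds may repeat within a tree. The first line of the argument also gives piecewise constancy for arbitrary trees (Theorem \ref{constant theorem}).
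\item[$\blacktriangleright$] Two by-products, which the main proof does not use: a sharper form of the error inequality of \cite{FMKR} (Proposition \ref{error}), and the formula for more general game values, including the Owen value (Proposition \ref{general}).
\end{itemize}

\subsection{Outline}
Section \ref{sec:prelim} sets up the notation and reviews earlier work. The results are stated and illustrated in Section \ref{sec:main} and proved in Appendix \ref{app:proofs}; the main proof is in Appendix \ref{app:main}. Appendix \ref{app:general} treats other game values.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic conventions and notation}
\begin{itemize}
\item For tuples $\ba,\bu$ indexed by $N$ and a set $S\subseteq N$, the tuple $(\ba_S,\bu_{-S})$ agrees with $\ba$ on $S$ and with $\bu$ elsewhere.
\item The random vector $\bX$ has an arbitrary distribution on $\mathbb{R}^n$.
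\item Each internal node of a tree tests an inequality $x_q\leq t$, and each leaf carries a score. An ensemble $\cT$ computes the sum of its trees. The trees that test the $i^{\rm th}$ feature form the subset $\cT^{(i)}$.
\end{itemize}
Since ties are resolved by the test itself, our statements hold at every $\bx$. In \cite{FMKR} ties are assumed to have probability zero, and the statements are made almost everywhere. These follow from ours under any rule for ties: if $\bx$ avoids the threshold hyperplanes, then so does $(\bx_S,\bX_{-S})$ almost surely.

\subsection{Game values}
A game is a function $v:2^N\to\mathbb{R}$. A \textit{linear game value} $h$ gives each player $i$ a fixed linear combination $h_i[v]$ of the numbers $v(S)$. The Shapley and Banzhaf values are
\begin{equation}\label{value}
h_i[v]=\sum_{S\subseteq N\setminus\{i\}}\alpha(|S|,n)\big(v(S\cup\{i\})-v(S)\big),\qquad
\alpha(s,d):=\begin{cases}\dfrac{s!\,(d-s-1)!}{d!}&\text{(Shapley)},\\[2mm] 2^{1-d}&\text{(Banzhaf)}.\end{cases}
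\end{equation}
We need just one property of them, which goes back to \cite{Shapley}.

\begin{lemma}\label{carrier}
Suppose that $v(S)=v(S\cap\Delta)$ for all $S\subseteq N$. If $i\notin\Delta$, then $h_i[v]=0$. If $i\in\Delta$, then \eqref{value} holds with $\Delta$ and $|\Delta|$ in place of $N$ and $n$.
\end{lemma}

\begin{proof}
The first claim is clear. Formula \eqref{value} is the mean of $v(P\cup\{i\})-v(P)$, where $P$ consists of the predecessors of $i$ in a uniformly random order of $N$ (Shapley), or is a uniformly random subset of $N\setminus\{i\}$ (Banzhaf). A uniformly random order or subset remains uniform when restricted to $\Delta$.
\end{proof}

\subsection{Trees and their grids}
Fix a decision tree $T$, and let $s_q\geq0$ be the number of distinct thresholds that it uses for the feature $q\in N$. They cut the $q^{\rm th}$ axis into $s_q+1$ intervals, each threshold belonging to the interval on its left. A \textit{cell} is a tuple $\bu=(u_q)_{q\in N}$ of such intervals, one for each axis, identified with their product. The set $\cR$ of cells is the \textit{grid} of $T$. The tree takes a constant value $c(\bu)$ on the cell $\bu$, and we put $p(\bu):=\mathbb{P}(\bX\in\bu)$. Note that if $\ba$ and $\bu$ are cells, then so is $(\ba_S,\bu_{-S})$.

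\subsection{TreeSHAP and earlier derivations}
TreeSHAP \cite{Lundberg} has two versions. The \textit{path-dependent} version uses a game $v^\Tree(S)(\bx)$ defined recursively from the root. A leaf returns its score. A node that tests a feature in $S$ returns the value of the child selected by $\bx$. Any other node averages its children, weighted by their shares of its training points. (Whenever this game is mentioned, every internal node is assumed to receive a training point.)

The \textit{interventional} version uses the marginal game of a background dataset. Laberge and Pequignot \cite{LP} prove its correctness by fixing a reference point, expanding the tree into paths, sorting the edges of each path into four types, and discarding the null players of that path. Zern, Broelemann and Kasneci \cite{ZBK} work with indicator games of intervals of coalitions, and Nadel and Wettenstein \cite{NW} with conjunctions of Boolean literals; see \cite{Thies,WNB} for recent developments. These papers treat arbitrary trees, where the null players vary from one leaf to another, and they all proceed leaf by leaf.

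The ingredients of our argument are known. The marginal game is written as an average of single-reference games in \cite{MT,Lundberg}. Lemma \ref{carrier} is used in \cite{LP,FMKR,NW}, and the KernelSHAP implementation in the \texttt{shap} library already omits features on which the explicand agrees with the background data. The grid and the counting by the AM--GM inequality are taken from \cite{FMKR}. The induction in Theorem \ref{constant theorem}(2) appears, for oblivious trees, in \cite[Theorem 1]{JZZ}. Our contribution is to notice that a single application of Lemma \ref{carrier} to the whole tree, for each reference leaf, already produces the formula of \cite{FMKR} in its final form.

\section{Main results}\label{sec:main}

\subsection{Attributions are constant on the cells of the grid}\label{subsec:constant}

\begin{theorem}[{\cite[Theorem 3.2]{FMKR}}]\label{constant theorem}
Let $f$ be computed by a decision tree, let $h$ be any linear game value, and let $i\in N$. On each cell of the grid:
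\begin{enumerate}
\item $h_i[v^\ME]$ is constant, and equals a linear combination of the cell probabilities $p(\bu)$;
\item $h_i[v^\Tree]$ is constant, and equals a rational expression in the fractions of the training set that reach the leaves.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:constant} for the proof.

\subsection{The formula for ensembles of oblivious trees}\label{subsec:oblivious}

\begin{definition-notation}
An \textit{oblivious} tree of depth $m$ is a perfect binary tree whose nodes on any one level all perform the same test. Let $K\subseteq N$ be the set of features that it tests, and let $k:=|K|$. Thus $s_q\geq1$ exactly when $q\in K$, and $\sum_q s_q\leq m$.

Two points reach the same leaf if and only if they agree on all $m$ tests, that is, if and only if they lie in the same cell. So $\cR$ is the set of \textit{realizable} leaves, those reached by some point, and $c$ and $p$ are their scores and probabilities. For $\bb,\bu\in\cR$ put
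\[
\cE(\bb,\bu):=\{q\in K\mid b_q=u_q\}.
\]
Paper \cite{FMKR} encodes a leaf by the $m$ outcomes of the tests. The outcomes for the feature $q$ carry the same information as the interval $u_q$, so $\cE$ agrees with the function of that name there. We suppress the dependence of all these objects on the tree.
\end{definition-notation}

\begin{theorem}[{\cite[Theorem 3.6]{FMKR}}]\label{oblivious theorem}
Let $f$ be computed by a non-empty ensemble $\cT$ of oblivious trees, and let $h$ be the Shapley or the Banzhaf value. For every $i\in N$ and $\bx\in\mathbb{R}^n$,
\begin{equation}\label{ensemble}
h_i[v^\ME](\bx)=\sum_{T\in\cT^{(i)}}\big[\phi^+(\ba;i,T)-\phi^-(\ba;i,T)\big],
\end{equation}
where $\ba$ is the leaf of $T$ containing $\bx$, and
\begin{equation}\label{phi}
\begin{split}
\phi^+(\ba;i,T)&:=\sum_{i\in Z\subseteq W\subseteq K}\omega^+(|W|,|Z|;k)\sum_{\bb\in\cR:\ \cE(\ba,\bb)=W}\mathfrak{s}(\bb,K\setminus Z),\\
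\phi^-(\ba;i,T)&:=\sum_{Z\subseteq W\subseteq K\setminus\{i\}}\omega^-(|W|,|Z|;k)\sum_{\bb\in\cR:\ \cE(\ba,\bb)=W}\mathfrak{s}(\bb,K\setminus Z),\\
\mathfrak{s}(\bb,Q)&:=c(\bb)\sum_{\bu\in\cR:\ \cE(\bb,\bu)=Q}p(\bu).
\end{split}
\end{equation}
For the Shapley value the weights are
\[
\omega^+(w,z;k)=\frac{(z-1)!\,(k-w)!}{(k+z-w)!},\qquad
\omega^-(w,z;k)=\frac{z!\,(k-w-1)!}{(k+z-w)!},
\]
and for the Banzhaf value they are $\omega^\pm(w,z;k)=2^{w-z}/2^{k-1}$. Moreover:
\begin{enumerate}
\item each of $\phi^\pm$ expands into at most $3^{k-1}(m/k)^k\leq3^{m-1}$ multiples of products $c(\bb)p(\bu)$;
\item given the weights, each of $\phi^\pm$ can be evaluated with fewer than $(2+m/k)^k\leq3^m$ multiplications;
\item if $m_*$ is the largest depth in $\cT$ and $\mathcal{L}:=2^{m_*}$, then \eqref{ensemble} expands into at most $2\,|\cT^{(i)}|\,3^{m_*-1}<|\cT|\,\mathcal{L}^{\log_23}$ terms.
\end{enumerate}
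\end{theorem}

The proof is given in Appendix \ref{app:main}. The next example shows how it works.

\begin{example}
Let the three levels of a tree test $x_1\leq1$, $x_2\leq1$ and $x_1\leq2$, as in \cite[Example 3.10]{FMKR}. Name a leaf by three bits, with $1$ for a failed test, and take $\ba=110$ and $i=1$. The reference leaves $100$ and $110$ share their first interval with $\ba$ and contribute nothing. The leaves $010$ and $111$ differ from $\ba$ in the first feature only, and give one-player games. The leaves $000$ and $101$ give two-player games. The Shapley value is therefore
\begin{align*}
&p_{010}(c_{110}-c_{010})+p_{111}(c_{110}-c_{111})\\
&\quad+\tfrac12\,p_{000}\big[(c_{100}-c_{000})+(c_{110}-c_{010})\big]
+\tfrac12\,p_{101}\big[(c_{100}-c_{101})+(c_{110}-c_{111})\big].
\end{align*}
The six terms with a plus sign make up $\phi^+$, and the other six make up $\phi^-$.
\end{example}

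In practice the probabilities $p(\bu)$ are replaced with frequencies. Grouping the terms by reference leaf makes the resulting error easy to bound.

\begin{proposition}\label{error}
Fix $\cT$, $i$ and $\bx$ as in Theorem \ref{oblivious theorem}, and let $\varphi_i$ be the Shapley value \eqref{ensemble}. Let $\widehat{\varphi}_i$ be obtained by replacing each $p(\bu)$ with the frequency of $\bu$ in a sample $\mathbf{D}$ of independent copies of $\bX$. For each tree put $G:=\sum_{\bu\in\cR}p(\bu)^2$ and $\|c\|^2:=\sum_{\bb\in\cR}c(\bb)^2$. Then
\[
\sqrt{\mathbb{E}\,|\widehat{\varphi}_i-\varphi_i|^2}\leq\frac{1}{\sqrt{|\mathbf{D}|}}\sum_{T\in\cT^{(i)}}\|c\|\,\sqrt[4]{\frac{8\,G}{k}\Big(1+\frac mk\Big)^k}.
\]
\end{proposition}

This implies the error inequality of \cite[Theorem 3.15]{FMKR}, which has $4^4\cdot1.5=384$ in place of $8$ and takes maxima over the trees. See Appendix \ref{app:error} for the proof.

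\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{constant theorem}}\label{app:constant}
Let $\bx$ lie in the cell $\ba$. When $\bX$ lies in the cell $\bu$, the point $(\bx_S,\bX_{-S})$ lies in the cell $(\ba_S,\bu_{-S})$. Hence
\begin{equation}\label{average}
v^\ME(S)(\bx)=\sum_{\bu\in\cR}p(\bu)\,c(\ba_S,\bu_{-S}).
\end{equation}
Applying $h_i$ gives (1). The recursion for $v^\Tree(S)(\bx)$ depends on $\bx$ only through the outcomes of tests, and these are constant on $\ba$. Its averaging weights are quotients of sums of leaf fractions. By induction from the leaves to the root, $v^\Tree(S)$ is constant on $\ba$ and rational in these fractions. Applying $h_i$ gives (2). \qed

\subsection{Proof of Theorem \ref{oblivious theorem}}\label{app:main}
By linearity it suffices to derive the formula for one tree.

\smallskip
\noindent\textit{The formula.} For $\bu\in\cR$ let $\Delta=\Delta(\bu):=\{q\mid u_q\neq a_q\}\subseteq K$. The game $S\mapsto c(\ba_S,\bu_{-S})$ depends only on $S\cap\Delta$. So \eqref{average} and Lemma \ref{carrier} give
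\begin{equation}\label{key}
h_i[v^\ME](\bx)=\sum_{\bu:\ i\in\Delta}\ \sum_{Z\subseteq\Delta}\pm\,\alpha\big(|Z\setminus\{i\}|,|\Delta|\big)\,c(\ba_Z,\bu_{-Z})\,p(\bu),
\end{equation}
with a plus sign if $i\in Z$ and a minus sign if $i\in\Delta\setminus Z$. If $i\notin K$ the sum is empty, so let $i\in K$.

The right-hand side of \eqref{key} is $\phi^+-\phi^-$ in different notation. Indeed, a term $c(\bb)p(\bu)$ of \eqref{phi} has $W=\{q\in K\mid b_q=a_q\}$ and $Z=\{q\mid b_q\neq u_q\}$. The condition $Z\subseteq W$ says exactly that each $q\in K$ is of one of three kinds:
\begin{equation}\label{kinds}
\underbrace{a_q=b_q\neq u_q}_{q\in Z},\qquad
\underbrace{a_q\neq b_q=u_q}_{q\in K\setminus W},\qquad
\underbrace{a_q=b_q=u_q}_{q\in W\setminus Z}.
\end{equation}
Such pairs $(\bb,\bu)$ correspond one-to-one to pairs $(Z,\bu)$ with $Z\subseteq\Delta$, via $\bb=(\ba_Z,\bu_{-Z})$. The first two kinds make up $\Delta$, so $\Delta\setminus Z=K\setminus W$ and $|\Delta|=k+|Z|-|W|$. The first equality shows that the signs agree. The second shows that the weights agree, because for both values
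\[
\omega^+(w,z;k)=\alpha(z-1,k+z-w),\qquad \omega^-(w,z;k)=\alpha(z,k+z-w).
\]

\smallskip
\noindent\textit{The counts.} Products below run over $q\in K$. Put $r:=m/k\geq1$, and note that $2+r\leq3r\leq3^r$, since $r\leq e^{r-1}$. The three kinds in \eqref{kinds} allow $s_q$, $s_q$ and $1$ choices of $(b_q,u_q)$, and the sign prescribes the kind of $i$. By the AM--GM inequality, the number of terms in each of $\phi^\pm$ is thus
\[
s_i\prod_{q\neq i}(2s_q+1)\leq3^{k-1}\prod_qs_q\leq3^{k-1}r^k\leq3^{m-1}.
\]
This proves (1). Summing over the trees proves (3), as $\mathcal{L}^{\log_23}=3^{m_*}$.

Evaluating $\phi^\pm$ as written in \eqref{phi} takes one multiplication for each of the $3^{k-1}$ pairs $(Z,W)$, and one for each triple $(Z,W,\bb)$. In such a triple the three kinds allow $1$, $s_q$ and $1$ choices of $b_q$. The total is therefore at most
\[
3^{k-1}+s_i\prod_{q\neq i}(s_q+2)\leq(s_i+1)\prod_{q\neq i}(s_q+2)<\prod_q(s_q+2)\leq(2+r)^k\leq3^m,
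\]
again by AM--GM. This proves (2). \qed

\subsection{Proof of Proposition \ref{error}}\label{app:error}
By the triangle inequality in $L^2$ it suffices to treat one tree with $i\in K$. Write \eqref{key} as $\sum_\bu p(\bu)\psi(\bu)$. Then $\widehat{\varphi}_i$ is a sample mean of $\psi$, so $|\mathbf{D}|\cdot\mathbb{E}|\widehat{\varphi}_i-\varphi_i|^2\leq\sum_\bu p(\bu)\psi(\bu)^2$. If $i\in\Delta$, then $\psi(\bu)$ is a signed combination of the scores of distinct leaves, with weights that are at most $1/|\Delta|$ and add up to $2$. The Cauchy--Schwarz inequality gives $\psi(\bu)^2\leq2\|c\|^2/|\Delta|$. Applying it once more and using $|\Delta|^{-2}\leq|\Delta|^{-1}$, we get
\[
\sum_\bu p(\bu)\psi(\bu)^2\leq2\|c\|^2\sqrt{G}\,\Big(\sum_{\bu:\ i\in\Delta}\frac1{|\Delta|}\Big)^{1/2}.
\]
Since $1+st\leq(1+s)(1+t)/2$ for $0\leq t\leq1\leq s$,
\[
\sum_{\bu:\ i\in\Delta}\frac1{|\Delta|}=s_i\int_0^1\prod_{q\in K\setminus\{i\}}(1+s_qt)\,{\rm d}t
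\leq\prod_{q\in K}(1+s_q)\int_0^1\Big(\frac{1+t}{2}\Big)^{k-1}{\rm d}t\leq\frac2k\Big(1+\frac mk\Big)^k.
\]
Combining the bounds and taking square roots completes the proof. \qed

\section{Generalizations of Theorem \ref{oblivious theorem}}\label{app:general}

The derivation of \eqref{key} used the game value only through linearity and Lemma \ref{carrier}. We use this to recover \cite[Theorem F.1]{FMKR}.

Let $\alpha_1$ and $\alpha_2$ be real arrays satisfying the backward Pascal identity $\alpha(s,d)+\alpha(s+1,d)=\alpha(s,d-1)$ for $0\leq s<d-1$. Fix a partition of $N$ into blocks and a player $i$, and let $B_0$ be the block of $i$. For $i\in A\subseteq N$ and $S\subseteq A\setminus\{i\}$, let $\mu$ be the number of blocks meeting $A$, and let $\rho$ be the number of blocks other than $B_0$ meeting $S$. Put $w(S;A):=0$ if some block other than $B_0$ meets both $S$ and $A\setminus S$. Otherwise put
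\[
w(S;A):=\alpha_1(\rho,\mu)\,\alpha_2(|S\cap B_0|,|A\cap B_0|).
\]
The coalitional values of \cite{FMKR} are
\[
\mathfrak{h}_i[v]:=\sum_{S\subseteq N\setminus\{i\}}w(S;N)\big(v(S\cup\{i\})-v(S)\big).
\]
Taking Shapley coefficients for both arrays gives the Owen value \cite{Owen}. Taking a single block and $\alpha_1(0,1)=1$ gives the values classified in \cite[Theorem 2.4]{FMKR}.

\begin{proposition}\label{general}
Formulas \eqref{ensemble} and \eqref{phi} hold for $\mathfrak{h}_i$ with the following weights. Let $\tilde S_1,\dots,\tilde S_{\tilde m}$ be the non-empty intersections of the blocks with $K$, where $i\in\tilde S_j$, and put
\[
\mathcal{Z}:=\{r\neq j\mid Z\cap\tilde S_r\neq\varnothing\},\quad
\mathcal{W}:=\{r\neq j\mid\tilde S_r\subseteq W\},\quad Z_*:=Z\cap\tilde S_j,\quad W_*:=W\cap\tilde S_j.
\]
The weight of $(Z,W)$ is zero unless $\mathcal{Z}\subseteq\mathcal{W}$, in which case it is
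\[
\alpha_1\big(|\mathcal{Z}|,\ \tilde m+|\mathcal{Z}|-|\mathcal{W}|\big)\,
\alpha_2\big(|Z_*\setminus\{i\}|,\ |\tilde S_j|+|Z_*|-|W_*|\big).
\]
\end{proposition}

\begin{proof}
For $\ell\in A\setminus\{i\}$ and $S\subseteq A\setminus\{i,\ell\}$ we claim that
\[
w(S;A)+w(S\cup\{\ell\};A)=w(S;A\setminus\{\ell\}).
\]
If a block other than $B_0$ meets both $S$ and $A\setminus(S\cup\{\ell\})$, all three terms vanish. Otherwise let $B$ be the block of $\ell$. If $B=B_0$, the claim is the Pascal identity for $\alpha_2$. If $B\cap A=\{\ell\}$, it is the Pascal identity for $\alpha_1$. In the remaining case $S$ contains all or none of the non-empty set $(B\cap A)\setminus\{\ell\}$. Then one term on the left vanishes and the other equals the right-hand side.

Removing the players outside $\Delta$ one at a time, we obtain \eqref{key} with the coefficient $w(Z\setminus\{i\};\Delta)$. Recall that $\Delta\setminus Z=K\setminus W$. Among the blocks other than $B_0$, those meeting $Z$ are indexed by $\mathcal{Z}$, and those meeting $\Delta\setminus Z$ are indexed by the $r\neq j$ outside $\mathcal{W}$. So the coefficient vanishes unless $\mathcal{Z}\subseteq\mathcal{W}$. In that case $\rho=|\mathcal{Z}|$, $\mu=\tilde m+|\mathcal{Z}|-|\mathcal{W}|$ and $|\Delta\cap B_0|=|\tilde S_j|+|Z_*|-|W_*|$, as required.
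\end{proof}

\end{document}
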